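\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Shapley Value and the Markov Boundary:\\ A Short Proof that One Redundant Variable Can Outweigh the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley value divides the performance of a predictive model among its variables. Ma and Tourani stated that, in a faithful Bayesian network, one variable outside the Markov boundary of the target can receive more than the entire boundary. We give a short proof of this theorem. It uses four noisy copies of one Gaussian signal and the fact that one of three players avoids last place with probability $2/3$. No Shapley value has to be computed. We also verify faithfulness, which fails in the original example. The same distribution yields both of the original Markov boundary theorems and both of their causal interpretations. A companion claim, that a variable separating another from the target has the larger Shapley value, is false as printed. We give a counterexample and a short proof of a corrected statement.
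\end{abstract}

\noindent\textbf{Keywords:} Shapley Value, Markov Boundary, Faithfulness, Feature Selection, Suppressor Variables

\section{Introduction}

Variables in a predictive model are often ranked by their Shapley values \citep{shapley1953}, and the ranking is then used to select features or to suggest causes. In a Bayesian network, the natural benchmark for both uses is the Markov boundary of the target. \citet{ma2020} compared the two notions. We write MT7, MT8 and MT9 for their Theorems 7, 8 and 9. MT8 says that boundary members can rank below a non-member. MT9 says that even the sum of their Shapley values can be below that of a single non-member. MT9 implies MT8 and carries the conclusions of that paper, so we regard it as the main theorem.

The original proofs evaluate two games in full: sixteen coalitions of a Gaussian model for MT8, and eight coalitions of a discrete model, specified by twelve conditional probabilities, for MT9. Faithfulness is not checked in either. \citet{fryer2021} reproduce both examples and vary a parameter of the second by simulation, and \citet{zheng2026} refer to the same examples. We know of no simpler published proof.

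Can the inequality be seen without evaluating the game? Can faithfulness be checked just as quickly? We answer both questions with the model
$$
A=X+3Y,\qquad B=X-3Y,\qquad C=X+E/3,\qquad T=X+F,
$$
where $X,Y,E,F$ are independent standard normal variables. Together, $A$ and $B$ recover the signal $X$, so $C$ is redundant. Separately they are poor predictors, while $C$ is a good one. Hence $C$ collects most of the credit unless it enters the model last.

The ingredients are familiar. Predictors that are weak alone and strong together are known in regression as suppressors \citep{conger1974,hamilton1987}. \citet{haufe2014} and \citet{wilming2023} use a shared noise term that cancels in order to test model explanations, and \citet{martin2026} study how colliders give Shapley credit to uninformative variables. \citet{groemping2007} discusses the positive share of $R^2$ that a regressor with coefficient zero can receive. A noisy proxy for the sum of the parents, scored by $R^2$, already appears in the proof of MT8. Our contribution is to combine such a proxy with a suppressor pair in a way that makes both the inequality and faithfulness immediate.

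Section 2 fixes the definitions. Section 3 recalls the link between summands and conditional independence, corrects MT7, and proves the main theorem (Theorem~\ref{main}), whose proof does not use the correction. Section 4 summarizes the results.

\section{Notations and Definitions}

We write $\mathbf{V}$ for a finite set of predictors, $T$ for the target, and bold letters for sets of variables. The notation $U\perp W\mid\mathbf{Z}$ means that $U$ and $W$ are conditionally independent given $\mathbf{Z}$.

\begin{definition}
Shapley value \citep{shapley1953}.
Let $m:2^{\mathbf{V}}\to\mathbb{R}$ satisfy $m(\emptyset)=0$. In an ordering of $\mathbf{V}$, the \emph{contribution} of $U$ is $m(\mathbf{S}\cup\{U\})-m(\mathbf{S})$, where $\mathbf{S}$ is the set of predecessors of $U$. The Shapley value $\phi_U$ is the average contribution of $U$ over all orderings.
\end{definition}

Grouping the orderings by $\mathbf{S}$ gives the usual formula with factorial weights. In each ordering the contributions telescope, so $\sum_U\phi_U=m(\mathbf{V})$.

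\begin{definition}
Faithful Bayesian network \citep{spirtes2000}.
A distribution satisfies the \emph{Markov condition} for a directed acyclic graph $G$ if each variable is independent of its other non-descendants given its parents. It is \emph{faithful} to $G$ if, in addition, it has no conditional independence beyond those that this condition entails.
\end{definition}

\begin{definition}
Markov boundary.
A Markov boundary of $T$ is an inclusion-minimal set $\mathbf{M}\subseteq\mathbf{V}$ such that $U\perp T\mid\mathbf{M}$ for every $U\in\mathbf{V}-\mathbf{M}$.
\end{definition}

\section{Shapley Value, Separation, and the Markov Boundary}

\subsection{Summands and Conditional Independence in Gaussian Models}

\citet[Section 3.1]{ma2020} work with games in which every summand $m(\mathbf{S}\cup\{U\})-m(\mathbf{S})$ is nonnegative, and is zero exactly when $U\perp T\mid\mathbf{S}$. We call such a game \emph{admissible}.

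Our examples are nondegenerate Gaussian, and we score them by the population $R^2$,
$$
m(\mathbf{S})=R^2(\mathbf{S})=1-\frac{\Var(T\mid\mathbf{S})}{\Var(T)}.
$$
Conditional covariances of jointly Gaussian variables are constants, and $U\perp W\mid\mathbf{Z}$ holds exactly when $\Cov(U,W\mid\mathbf{Z})=0$. The game is therefore admissible, by the usual formula for adding one regressor:
\begin{equation}\label{increment}
m(\mathbf{S}\cup\{U\})-m(\mathbf{S})
=\frac{\Cov(U,T\mid\mathbf{S})^2}{\Var(T)\,\Var(U\mid\mathbf{S})}.
\end{equation}

\subsection{Shapley Value of a Separating Variable}

MT7 asserts that $V_i\perp T\mid V_j$ and $V_j\not\perp T\mid V_i$ imply $\phi_j>\phi_i$ in a faithful network. Its proof assumes that the first relation survives conditioning on further variables, which can fail at a collider.

For a counterexample, let $V_i,V_j,E,F$ be independent standard normal variables, and put
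\begin{equation}\label{collider}
T=V_j+3E,\qquad K=T+10V_i+F,\qquad \mathbf{V}=\{V_i,V_j,K\}.
\end{equation}
This distribution is faithful to $V_j\to T\to K\leftarrow V_i$ (Appendix A). Both hypotheses hold, since $V_i$ is independent of the correlated pair $(V_j,T)$. However, averaging over the six orderings and using \eqref{increment} gives
\begin{align*}
2(\phi_i-\phi_j)&=m(\{V_i\})-m(\{V_j\})+m(\{V_i,K\})-m(\{V_j,K\})\\
&=0-\frac1{10}+\frac{10}{11}-\frac{191}{1100}>0.
\end{align*}

The conclusion does hold once the missing assumption is stated, and faithfulness is then unnecessary.

\begin{theorem}\label{separation}
Let $m$ be admissible. If $V_i\perp T\mid\mathbf{S}\cup\{V_j\}$ for all $\mathbf{S}\subseteq\mathbf{V}-\{V_i,V_j\}$, and $V_j\not\perp T\mid V_i$, then $\phi_j>\phi_i$.
\end{theorem}

\begin{proof}
For each such $\mathbf{S}$,
$$
m(\mathbf{S}\cup\{V_i\})\le m(\mathbf{S}\cup\{V_i,V_j\})=m(\mathbf{S}\cup\{V_j\}),
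$$
and the inequality is strict for $\mathbf{S}=\emptyset$. Compare the contribution of $V_i$ in an ordering with that of $V_j$ after the two exchange places. If $V_i$ came after $V_j$, the former is zero and the latter is nonnegative. Otherwise the display shows that the latter is at least as large, and strictly larger if $V_i$ was in first place. The exchange is a bijection on orderings, so averaging finishes the proof.
\end{proof}

The exchange is the standard argument that the Shapley value respects the desirability relation of \citet{maschler1966}.

\subsection{Shapley Value of the Markov Boundary: Prediction and Causation}

We now prove MT9, and with it MT8.

\begin{theorem}\label{main}
There is a faithful Bayesian network on $\{A,B,C,T\}$, with an admissible game $m$, in which the unique Markov boundary of $T$ is $\{A,B\}$ and
$$
\phi_A+\phi_B<\phi_C.
$$
In particular, since Shapley values of admissible games are nonnegative, every boundary member ranks below the non-member $C$.
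\end{theorem}

\begin{proof}
Let $X,Y,E,F$ be independent standard normal variables, let $m=R^2$, and put
$$
A=X+3Y,\qquad B=X-3Y,\qquad C=X+E/3,\qquad T=X+F.
$$

\emph{The inequality.}
The predictors determine $X=(A+B)/2$ and are independent of $F$, so $m(\mathbf{V})=1/2$. Each predictor $U$ has covariance $1$ with $T$, so $m(\{U\})=1/(2\Var U)$. This is $1/20$ for $A$ and $B$, and $9/20$ for $C$. In two thirds of the orderings $C$ has at most one predecessor, and then it contributes at least $9/20-1/20$, because $m$ is monotone. Hence
$$
\phi_C\ \ge\ \frac23\cdot\frac{8}{20}\ =\ \frac4{15}\ >\ \frac14,
\qquad\text{while}\qquad
\phi_A+\phi_B=\frac12-\phi_C<\frac14 .
$$

\emph{The network.}
Take any pair among $A,B,C,T$ and any subset $\mathbf{Z}$ of the other two, and let $v=\Var(X\mid\mathbf{Z})\le1$. The covariance of the pair given $\mathbf{Z}$ is
\begin{itemize}
\item $v-9<0$ if the pair is $\{A,B\}$, since $Y$ is independent of $(X,\mathbf{Z})$;
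\item $2v$ if one of $A,B$ is in the pair and the other is in $\mathbf{Z}$, since $A+B=2X$;
\item $v$ otherwise, since the two noise terms are independent of each other and of $(X,\mathbf{Z})$.
\end{itemize}
Now $v=0$ exactly when $X$ is a linear combination of the members of $\mathbf{Z}$, that is, when $\mathbf{Z}=\{A,B\}$. Independence of sets implies independence of their members, so $C\perp T\mid\{A,B\}$ is the only nontrivial conditional independence. This statement is precisely the Markov condition for the graph
$$
C\to A,\qquad C\to B,\qquad A\to B,\qquad A\to T,\qquad B\to T.
$$
Thus the network is faithful, and $\{A,B\}$ is the unique Markov boundary of $T$.
\end{proof}

The first part of the proof replaces both original computations. The second part has no counterpart there, and it is needed. In the example given for MT9, the variables $A$ and $B$ are binary with mean $1/2$, and
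$$
P(A=1,B=1)=\tfrac14(0.05+0.95)^2=\tfrac14 .
$$
They are therefore independent, although the graph joins them by the open path $A\leftarrow C\to B$. That example is not faithful as printed.

The statement of MT9 does not fix a performance metric, and its original example uses classification accuracy. Our argument is not tied to $R^2$.

\begin{corollary}\label{scores}
Theorem~\ref{main} holds with $m=g(R^2)$, for any continuous, strictly increasing function $g$ on $[0,1/2]$ with $g(0)=0$.
\end{corollary}

\begin{proof}
Such a game is admissible. Replace $3$ by $\lambda>1$ throughout the construction. The network argument is unchanged, with $v-\lambda^2$ in place of $v-9$. The ordering argument gives
$$
\phi_C\ \ge\ \frac23\left[g\Big(\frac{\lambda^2}{2+2\lambda^2}\Big)-g\Big(\frac{1}{2+2\lambda^2}\Big)\right].
$$
As $\lambda\to\infty$, the right side tends to $\frac23g(\frac12)=\frac23m(\mathbf{V})$. So $\phi_C>\frac12m(\mathbf{V})$ for large $\lambda$.
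\end{proof}

The choice $g(r)=-\frac12\log(1-r)$ gives the gain in expected log-likelihood, which is the mutual information with $T$. The choice $g(r)=\frac1\pi\arcsin\sqrt r$ gives the gain in accuracy of the best classifier for the sign of $T$.

For prediction, the example shows that the top-ranked variable $C$ can be dropped from the full model at no cost, while dropping either lower-ranked variable reduces performance. Keeping the top one or two variables is suboptimal, and keeping all three is redundant.

For causation, $C$ is an indirect cause of $T$ in the graph above, and it outweighs both direct causes together. Reversing the two edges at $C$ leaves the Markov condition unchanged, so the same distribution is also faithful to a graph in which $C$ is neither a cause nor an effect of $T$. These are the two conclusions that Ma and Tourani draw from their two separate examples. Neither reading needs hidden variables: $X$ and $Y$ only serve to describe the distribution, and in either graph, regressing each variable on its parents gives structural equations with independent errors.

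\section{Discussion and Conclusion}

The main theorem of \citet{ma2020} follows from three correlations, the value of the full model, and a count of orderings. The points established here are the following:
\begin{itemize}
\item A good proxy for two predictors that work only together receives more than half of the total Shapley value.
\item This happens in an explicit network whose faithfulness follows from one covariance calculation.
\item The construction covers $R^2$, mutual information and sign accuracy, and the proxy may be an indirect cause or no cause at all.
\item Separation by a single variable does not by itself order two Shapley values. Separation that persists under all further conditioning does, under the hypotheses of Theorem~\ref{separation}.
\end{itemize}

Like MT9, Theorem~\ref{main} is an existence result. It identifies suppression as one mechanism behind the failure of Shapley rankings, and it does not address how often that failure occurs in real data.

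\appendix

\section*{Appendix A: Faithfulness of the Collider Example}

This appendix concerns only the counterexample \eqref{collider} to MT7. The errors are independent, so the Markov condition holds for $V_j\to T\to K\leftarrow V_i$. That condition entails a conditional independence for every d-separation \citep{spirtes2000}. The pairs d-separated by a set $\mathbf{Z}$ are
$$
\{T,V_i\}\text{ if }K\notin\mathbf{Z};\qquad
\{V_j,K\}\text{ if }T\in\mathbf{Z};\qquad
\{V_j,V_i\}\text{ if }T\in\mathbf{Z}\text{ or }K\notin\mathbf{Z}.
$$
It suffices to check that no other conditional covariance vanishes.

First take pairs within $\{T,K,V_i\}$. With $s=\Var(T)=10$,
\begin{gather*}
\Cov(T,K)=\Cov(T,K\mid V_i)=s,\qquad \Cov(V_i,K)=\Cov(V_i,K\mid T)=10,\\
\Cov(T,V_i)=0,\qquad \Cov(T,V_i\mid K)=-\frac{10s}{s+101}.
\end{gather*}
Conditioning also on $V_j$ only changes $s$ to $9$.

Next take a pair $\{V_j,U\}$. The residual $V_j-T/10$ is independent of $(T,K,V_i)$, so
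$$
\Cov(V_j,U\mid\mathbf{Z})=\Cov(T,U\mid\mathbf{Z})/10 .
$$
This is positive if $U=T$ and zero if $T\in\mathbf{Z}$. In the remaining cases, the formulas above show that it vanishes exactly when $U=V_i$ and $K\notin\mathbf{Z}$. This matches the list.

\end{document}
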